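# An Exact Algorithm for the Generalized Circulation Problem Using $(nm\log B)^{1+o(1)}$ Bit Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the generalized circulation problem, each arc multiplies the flow crossing it by a gain factor. The task is to maximize the excess at a source, subject to capacities and to conservation at the other nodes. We consider networks with $n$ nodes and $m$ arcs, without loops or parallel arcs, whose capacities are integers at most $B$ and whose gains are ratios of such integers. We give a deterministic algorithm that finds an exact optimal solution with $(nm\log B)^{1+o(1)}$ bit operations. The best bounds previously stated for exact solution are at least of order $nm^2$, and they charge one unit for an operation on long numbers.

For $B\ge m^2$, the optimal solution can occupy $\Omega(nm\log B)$ bits when it is written as one fraction per arc. For that range and output format, our bound is therefore optimal up to a subpolynomial factor.

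*Keywords*: Generalized flows, minimum-cost flows, bit complexity.

## 1 Introduction

A currency trader is offered a list of possible exchanges, each with a rate and a limit on the amount. She wants to combine them so as to gain as much as possible in her home currency and close every other position exactly. Each rate is a short fraction, but a trading plan multiplies and adds many rates, so the amounts in the best plan can be very long. This paper shows that, in the worst case, finding the plan takes little more time than writing it down.

The trader's task is the *generalized circulation problem*. Each arc $e$ of a directed graph has a *capacity* $u_e$ and a *gain* $\gamma_e$, and sending $x\le u_e$ units into the arc delivers $\gamma_ex$ units at its head. Flow must be conserved everywhere except at a *source* $s$, whose net inflow is to be maximized. The graph has $n$ nodes and $m$ arcs, is connected, and has no loops or parallel arcs. The capacities, and the numerators and denominators of the gains, are integers at most $B$, where $B\ge2$.

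Goldberg, Plotkin, and Tardos [GPT88] gave the first polynomial combinatorial algorithms for the problem. Their Algorithm MCF uses $O(n^2m(m+n\log n)\log n\log B)$ arithmetic operations on numbers of $O(m\log B)$ bits. Later work lowered the operation count to $O(n^2m^{1.5}\log(nB))$ [Vai89] and to $O(nm(m+n\log n)\log B)$ [Rad04]. Végh [Veg17] found a strongly polynomial algorithm, and Olver and Végh [OV20] improved it to $O(m^2(m+n\log n)\log m)$ operations for capacitated networks. The version with costs is also strongly polynomial [DKN+24]. None of these counts includes the length of the operands.

Approximate solutions can be found faster by interior-point methods [DS08, LS14]. Jiang, Kapralov, Li, and Sidford [JKLS25] reach additive error $\delta$ in time $(m+n^{1.5})\log^{O(1)}(mB/\delta)$. The usual rounding to an exact solution, however, takes $\log(1/\delta)$ of order $m\log B$. Every power of $\log(1/\delta)$ then costs another factor of $m$.

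Our algorithm uses a subroutine for ordinary minimum-cost flow problems with polynomially bounded integer data. Let $\tau\ge1$ be the number of bit operations that the subroutine spends per arc. One can take $\tau=m^{o(1)}$ deterministically [BCK+23], following the randomized algorithm of [CKL+22]. A recent preprint of Wice [Wic26] gives a Las Vegas algorithm with $\tau=\log^{O(1)}m$ in expectation. The notation $\tilde O$ hides factors polylogarithmic in $m$ and in the length of the numbers involved.

**Theorem 1.1** *An exact optimal generalized circulation can be computed with $\tilde O(\tau\,nm\log B)$ bit operations. In particular, $(nm\log B)^{1+o(1)}$ bit operations suffice deterministically, and $\tilde O(nm\log B)$ suffice in expectation with the subroutine of* [Wic26].

This bound on bit operations is smaller by a factor of almost $m$ than Radzik's bound on arithmetic operations. Theorem 7.1 gives a lower bound of $\Omega(nm\log B)$ when $B\ge m^2$ and the output lists one fraction per arc. Our algorithm is not strongly polynomial. The reduction is combinatorial, but the two subroutines just mentioned use continuous optimization.

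The algorithm has two main parts. The first computes $k\ge n\log B$ bits of a solution in time almost linear in $mk$. It computes half of the bits recursively from rounded data, passes to the residual network, computes the other half, and repairs the rounding by an ordinary minimum-cost flow. The second part reaches precision $m\log B$ without paying for that precision on every arc. We show that each time the precision doubles, the bound on the number of arcs that must be reoptimized is halved.

Several ingredients come from earlier work. Relabeling, the use of $-\log\gamma$ as a cost, and the contraction estimate in Lemma 4.1 are taken from Algorithm MCF of [GPT88]; see also [Tru77]. Gains were rounded by Tardos and Wayne [TW98], and a reserve of excess at each node appears in [Veg17]. The recursion on precision is modeled on fast continued fraction algorithms [Sch71]. Radzik [Rad04] saves work by contracting the network as the precision grows, whereas we keep the nodes and select a sparse set of arcs. Other sources are named where they are used.

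Section 2 fixes notation and recalls known facts. Section 3 adapts the subroutine to long numbers. Section 4 presents the recursion on precision, and Section 5 applies it to find nearly optimal basic flows. Section 6 gives the exact algorithm, Section 7 the lower bound, and Section 8 some open questions.

## 2 Definitions and Background

Time means the number of bit operations on a random-access machine. Logarithms are binary, and $\|\cdot\|$ is the maximum norm. Arithmetic, logarithms, powers of two, and continued fraction rounding on $k$-bit numbers take $\tilde O(k)$ time [Bre76, Sch71].

### 2.1 The Minimum-Cost Flow Problem

A *network* is a directed graph with bounds $l_e\le u_e$ and a cost $c_e$ on each arc, and a supply $b_v$ at each node. Upper bounds may be infinite. A *flow* is any vector $f$ with $l\le f\le u$. Given *prices* $p$ on the nodes, the *reduced cost* of $e=(v,w)$ is $c^p_e=c_e+p_v-p_w$. The pair $(f,p)$ *$\alpha$-fits* if, for every arc,

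$$f_e<u_e\ \Rightarrow\ c^p_e\ge-\alpha,\qquad f_e>l_e\ \Rightarrow\ c^p_e\le\alpha. \tag{1}$$

It *fits* if this holds with $\alpha=0$.

The *ordinary problem* asks for a cheapest flow with net outflow $b_v$ at each node $v$. A flow that meets the supplies is optimal exactly when it fits some prices. Such prices are called optimal, and they fit every optimal flow [AMO93].

A *circulation* is a vector with zero ordinary net outflow everywhere. A *tension* is a vector of price differences $p_v-p_w$. A circulation decomposes into at most $m$ flows around simple cycles, each agreeing with it in sign. We call such a decomposition *conformal*.

**Theorem 2.1** ([BCK+23, Theorem 1.1], [Wic26, Theorem 2.1]) *Consider an ordinary problem with $O(m)$ nodes and arcs and integer data bounded by $m^{O(1)}$. An integral optimal flow can be found in time $O(\tau m)$, where $\tau=m^{o(1)}$ deterministically, or $\tau=\log^{O(1)}m$ in expectation.*

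We take $\tau$ to be nondecreasing in $m$. If an optimum exists, infinite bounds can be replaced by polynomially large ones. The subroutine also computes shortest-path distances in a graph without negative cycles: ship one unit from the root to every node, and read the distances along the arcs used. Applied to the residual graph with a new root, this gives integral optimal prices.

### 2.2 The Generalized Circulation Problem

When a network is read as a generalized network, the gain of an arc is $\gamma_e=2^{-c_e}$. The *net inflow* and the *excess* at $v$ are

$$\nabla f(v)=\sum_{e\text{ into }v}\gamma_ef_e-\sum_{e\text{ out of }v}f_e,\qquad Ex_f(v)=b_v+\nabla f(v).$$

A directed cycle is *flow-generating* if the product of its gains exceeds 1, and *flow-absorbing* if the product is below 1.

In the input network $G=(V,E)$ we have $l=0$ and $b=0$. We delete arcs of capacity zero and keep the component of $s$. A *generalized circulation* is a flow with $\nabla f(v)=0$ for all $v\ne s$, and $\mathrm{OPT}$ is the largest value of $\nabla f(s)$ over such flows. The antisymmetric formulation of [GPT88] is obtained by netting the flows on opposite arcs.

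A flow is *$\delta$-optimal* if $|\nabla f(v)|\le\delta$ for $v\neq s$ and $\nabla f(s)\ge \mathrm{OPT}-\delta$. An arc is *interior* if $l_e<f_e<u_e$. A flow is *basic* if no nonzero vector supported on its interior arcs has zero net inflow at every node, including $s$. A basic flow has at most $n$ interior arcs.

### 2.3 Decomposition and Proximity

**Theorem 2.2** ([GPT88, Theorem 2.6]) *A nonnegative vector $f$ on the arcs is a sum of nonnegative vectors of the following kinds:*

1. *a flow along a path from a node with $\nabla f<0$ to a node with $\nabla f>0$;*
2. *a flow generated on a cycle and delivered along a path to a node with $\nabla f>0$;*
3. *a flow sent from a node with $\nabla f<0$ along a path and absorbed on a cycle;*
4. *a vector with zero net inflow everywhere.*

Multiply each column of the matrix of $\nabla$ on $G$ by the denominator of the corresponding gain. The result is an integer matrix with two nonzero entries per column, each at most $B$ in absolute value. By Hadamard's inequality its subdeterminants are at most $\Delta=(2B)^n$. Put $\kappa=mB\Delta$. Both numbers are $B^{O(n)}$.

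**Lemma 2.3** *Consider a feasible system of constraints on $G$, each bounding one value $f_e$ or one value $\nabla f(v)$ from above or below. A vector that violates each constraint by at most $\delta$ is within $\kappa\delta$ of a solution.*

*Proof*: We use [Sch86, Theorem 10.5]. It states that if the inverses of the nonsingular submatrices of an $m$-column matrix have entries at most $\Delta$, and the right-hand side changes by at most $\delta$ while the system stays feasible, then each old solution is within $m\Delta\delta$ of a new one. Apply this to the scaled matrix with unit rows appended. Undoing the scaling costs a factor of $B$. ∎

**Lemma 2.4** *Let $S\subseteq V$ and $F\subseteq E$, and let $d\in\mathbf Q^S$ have common denominator $L$. Suppose some vector $f$ supported on $F$ has $|\nabla f(v)-d_v|<1/(n\Delta L)$ for all $v\in S$. Then some vector supported on $F$ has net inflow exactly $d$ on $S$.*

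*Proof*: Otherwise Cramer's rule gives an integer vector $y$ on $S$, with $\|y\|\le\Delta$, that is orthogonal to the columns of $F$ but not to $d$. Then $|y\cdot(\nabla f-d)|=|y\cdot d|\ge1/L$, a contradiction. ∎

## 3 Minimum-Cost Flows with Long Numbers

The time bound in [BCK+23] contains the product of the lengths of the costs and of the capacities. Both will be long in our application, so we need the following bound.

**Theorem 3.1** *Suppose an ordinary problem with at most $m$ nodes and arcs and $k$-bit integer data has an optimum. Then an integral optimal flow and integral optimal prices, with $O(k+\log m)$ bits per entry, can be found in $\tilde O(\tau mk)$ time.*

The method contracts and deletes arcs as in [Tar85, Orl93]. It groups arcs by magnitude, much like the layers of [VY96].

By a standard transformation [AMO93], we may assume that all bounds are $[0,\infty)$, and that $m\ge2$ still bounds the numbers of nodes and arcs. Let $R$ be the least power of two with $R\ge32m^4$. Fix an integral optimal flow $x^*$ and an integral vector $y^*$ of optimal reduced costs, both with entries at most $R^K$ for some $K=O(k)$. Both are nonnegative, and $x^*_ey^*_e=0$ for all $e$.

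After $r$ phases the algorithm has integers $i_e,j_e$ such that

$$x^*_e\le R^{i_e},\qquad y^*_e\le R^{j_e},\qquad i_e+j_e=2K-r. \tag{2}$$

Initially $i_e=j_e=K$. We call $i_e$ the *level* of $e$.

Let $T$ be a spanning forest of maximum total level. Let $\bar x$ be the vector supported on $T$ that meets the supplies. Let $\bar y$ be the vector of reduced costs that vanishes on $T$. For $e\in T$, the value $\bar x_e$ is a signed sum of $x^*$ over the fundamental cut of $e$, whose arcs have level at most $i_e$. For $e\notin T$, the value $\bar y_e$ is a signed sum of $y^*$ over the fundamental cycle of $e$, whose arcs have level at least $i_e$. Hence

$$|\bar x_e|\le mR^{i_e},\qquad|\bar y_e|\le mR^{j_e}. \tag{3}$$

Put $\eta=4m^2R^{-2}$ and $\theta=3m\eta$. A phase performs the steps of Figure 1 for all nonempty levels $i$ simultaneously.

> **Step 1** Form the *window* of level $i$ by contracting the arcs of level above $i+1$ and deleting those of level below $i-1$. Measure flows in units of $R^i$ and costs in units of $R^{2K-r-i}$.
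>
> **Step 2** On the arcs of the window, let $\tilde x,\tilde y$ be multiples of $R^{-2}$ within $R^{-2}$ of $\bar x+\eta$ and $\bar y+\eta$.
>
> **Step 3** Solve the following ordinary problem on the window. The supplies are the net outflows of $\tilde x$. Each arc has an uncapacitated copy of cost $\tilde y_e$ and a copy of capacity $\theta$ and cost $\tilde y_e-\theta$. Let $x_e$ be the total flow on the two copies, and $y_e$ the reduced cost of the first.
>
> **Step 4** For each arc $e$ of level $i$, decrease $i_e$ by one if $y_e\ge\theta$. Otherwise decrease $j_e$ by one.

Figure 1: One phase of the algorithm for long numbers.

### 3.1 Analysis of a Phase

**Lemma 3.2** *The problem in Step 3 has an optimum, and Step 4 preserves* (2).

*Proof*: We first find vectors $x^\circ,y^\circ$ on the window such that $x^\circ-\tilde x$ is a circulation, $y^\circ-\tilde y$ is a tension, and

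$$x^*\le x^\circ\le x^*+2\eta,\qquad y^*\le y^\circ\le y^*+2\eta .$$

The circulation $x^*-\bar x$ has absolute value at most $(m+1)R^{-2}$ on each deleted arc. Drop from a conformal decomposition the cycles that use deleted arcs. This changes each entry by at most $m(m+1)R^{-2}$. What remains induces a circulation of the window, and adding it to $\tilde x$ gives $x^\circ$.

Likewise, the tension $y^*-\bar y$ has absolute value at most $(m+1)R^{-2}$ on each contracted arc. Give all nodes of a contracted component the price of one of them. This changes each entry by at most $2m^2R^{-2}$. Adding the resulting tension to $\tilde y$ gives $y^\circ$.

Since $x^\circ,y^\circ\ge0$, the problem in Step 3 is feasible and bounded. Its optimality conditions give $x,y\ge0$ and

$$x_e>\theta\Rightarrow y_e=0,\qquad y_e>\theta\Rightarrow x_e=0,\qquad y_e<\theta\Rightarrow x_e\ge\theta .$$

The choice of $R$ ensures $1/R>(m+1)\theta$.

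Suppose that $y_e\ge\theta$ but $x^*_e>1/R$. Then the circulation $x^\circ-x$ exceeds $m\theta$ on $e$. So some cycle of a conformal decomposition traverses $e$ forward and carries more than $\theta$. A forward arc $g$ of this cycle has $x^\circ_g>2\eta$, hence $y^*_g=0$ and $y^\circ_g\le2\eta$. A backward arc has $x_g>\theta$, hence $y_g=0$. The signed sum of $y-y^\circ$ around the cycle is therefore at least $\theta-2m\eta>0$. This is impossible for a tension.

Suppose instead that $y_e<\theta$ but $y^*_e>1/R$. Then $x_e\ge\theta$, and the tension $y^\circ-y$ exceeds $m\theta$ on $e$. Among the sorted prices of this tension, two consecutive values between those of the ends of $e$ differ by more than $\theta$. Consider the cut at this gap. An arc $g$ crossing in the direction of $e$ has $y^\circ_g>2\eta$, hence $x^*_g=0$ and $x^\circ_g\le2\eta$. An arc crossing the other way has $y_g>\theta$, hence $x_g=0$. The net flow of $x-x^\circ$ across the cut is therefore at least $\theta-2m\eta>0$. This is impossible for a circulation. ∎

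Every arc belongs to at most three windows. One sweep by decreasing level constructs all the windows, without their isolated nodes. By (3), their data become polynomially bounded integers when multiplied by $R^2$. Thus Theorem 2.1, applied to their disjoint union, executes a phase in $\tilde O(\tau m)$ time once $\tilde x$ and $\tilde y$ are known.

### 3.2 Maintaining the Tree Solutions

**Lemma 3.3** *The vectors needed in Step 2 of the first $2K+1$ phases can be computed in $\tilde O(mK)$ total time.*

*Proof*: We treat $\bar x$. The argument for $\bar y$ is the same, with $j_e$ for $i_e$ and cycles for cuts.

After $r$ phases, define $\|z\|_r=\max_e|z_e|R^{-i_e}$. Let $P_rz$ be the vector supported on the current forest that differs from $z$ by a circulation. The argument for (3) gives $\|P_rz\|_r\le m\|z\|_r$. For $r'<r$ we have $\bar x^{(r)}=P_r\bar x^{(r')}$ and $\|z\|_r\le R^{r-r'}\|z\|_{r'}$.

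Compute $\bar x^{(0)}$ exactly. For $r\ge1$, let $\lambda$ be the largest power of two dividing $r$. We compute $\bar x^{(r)}$ with error at most $R^{-4-2\lambda}$ in $\|\cdot\|_r$, which is enough for Step 2. To do so, apply $P_r$ to the stored approximation for $r'=r-\lambda$. Either $r'=0$ or $2\lambda$ divides $r'$. The inherited error is thus at most $mR^{\lambda}R^{-4-4\lambda}\le\frac12R^{-4-2\lambda}$.

It remains to evaluate $P_r$ with short numbers. Root the forest, and call an upward path with a power-of-two number of arcs a *segment*. The tree path of a nontree arc is a disjoint union of $O(\log m)$ segments. Add the signed value of the arc to each of them. Then, from long segments to short, add the total of each segment to its two halves. (For $\bar y$, form the segment sums by doubling and combine them.)

This takes $O(m\log m)$ additions. The output on an arc $e$ is formed only from the terms of its fundamental cut, each used once. Each term is at most $2mR^{\lambda+i_e}$ in absolute value. Floating-point arithmetic with relative precision $R^{-8-3\lambda}$ therefore adds an error of at most $\frac12R^{-4-2\lambda}$ in $\|\cdot\|_r$. The time is $\tilde O(m\lambda)$, and the values of $\lambda$ sum to $O(K\log K)$. ∎

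### 3.3 Recovering an Optimal Solution

**Lemma 3.4** *Let $\mathcal L$ be the space of circulations, or of tensions, of a graph with at most $m$ nodes and arcs. Let $a$ be an integer vector with $\|a\|<2^k$. If $a+\mathcal L$ contains a nonnegative vector, an integral one can be found in $\tilde O(\tau mk)$ time.*

*Proof*: Put $a^h=\lceil a/2^h\rceil$. Each $a^h+\mathcal L$ contains a nonnegative vector, and $a^k\ge0$. Start with $z^k=0$. Given an integral $z^{h+1}\in\mathcal L$ with $a^{h+1}+z^{h+1}\ge0$, the vector $w=a^h+2z^{h+1}$ has all entries at least $-1$.

There is an integral $z\in\mathcal L$ with $w+z\ge0$ and $\|z\|\le m$. For circulations, decompose an integral solution conformally into unit cycles, and keep one cycle through each arc with $w_e=-1$. For tensions, use as prices the distances from a new root under the lengths $w$; these lie in $[-m,0]$. Hence $w$ may be capped at $m$, and Theorem 2.1 finds such a $z$. Set $z^h=2z^{h+1}+z$.

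An entry of $w$ that exceeds $2m$ never decreases later, so it need not be updated. Each iteration thus handles numbers of $O(\log m)$ bits. At the end, assemble $z^0$ from the successive vectors $z$ in $\tilde O(mk)$ time. ∎

*Proof of Theorem 3.1*: After $2K+1$ phases, every arc has $i_e<0$ or $j_e<0$. By integrality, $x^*$ vanishes on $E_0=\{e:i_e<0\}$ and $y^*$ vanishes outside $E_0$.

Use Lemma 3.4 to find a nonnegative flow that meets the supplies and avoids $E_0$, starting from a forest solution on the other arcs. Use it again to find nonnegative reduced costs that vanish outside $E_0$, expressing each equality by a pair of opposite arcs. The two vectors are complementary, so both are optimal. The prices are read off along a spanning forest. ∎

## 4 Algorithm Advance

In this section we consider a generalized network with $n$ nodes, $m$ arcs, and a distinguished *sink* $t$. It is *lossy* if $l\le0\le u$ and the zero flow fits the zero prices. In a lossy network no arc can be used in a direction in which it gains.

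Prices correspond to a change of units, in which amounts at $v$ are multiplied by $2^{p_v}$. We call $2^{p_v}Ex_f(v)$ the *relabeled excess* of $v$. For two flows $f,f'$, put $x_e=2^{p_v}(f'_e-f_e)$ on each arc $e=(v,w)$. Then

$$2^{p_v}Ex_{f'}(v)=2^{p_v}Ex_f(v)+\sum_{e\text{ into }v}2^{-c^p_e}x_e-\sum_{e\text{ out of }v}x_e. \tag{4}$$

The algorithm raises the price of the sink while keeping all other relabeled excesses positive and bounded. The unused excess then becomes worth exponentially little at the sink.

### 4.1 Description of the Algorithm

Fix a power of two $K$. Let $W$ be the least power of two with $W\ge10^4mnK$. For a large even constant $a$, define

$$\epsilon_k=W^{-ak},\qquad I_j=[3K-j,\ 8K+j].$$

Let $k$ be a power of two, and let $j\ge0$ be an integer with $j+2k-1\le2K$. A *$(k,j)$-instance* is a lossy network with $\|c\|\le4k$, with bounds at most $2W^k$ in absolute value, and with $b_v\in I_j$ for $v\ne t$. All its data are multiples of $\epsilon_k$. A *solution* is a fitting pair $(f,p)$ of multiples of $\epsilon_k$ such that

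$$p_t=k/2,\qquad\|p\|\le2k-1,\qquad\|f\|\le W^k,\qquad 2^{p_v}Ex_f(v)\in I_{j+2k-1}\quad(v\ne t).$$

Put $\Phi_1=10nK$ and $\Phi_k=2^{k+1}W^{k/2}$ for $k>1$. A *draft* is a pair of multiples of $\epsilon_k$ that $\sqrt{\epsilon_k}$-fits, that satisfies

$$p_t=k/2,\qquad\|p\|\le2k-\tfrac32,\qquad\|f\|\le\Phi_k,$$

and whose relabeled excesses at the nodes $v\ne t$ are within $\frac12$ of $I_{j+2k-2}$. Figure 2 computes a draft and turns it into a solution.

> **Step 1** If $k=1$, find a draft $(f,p)$ by Lemma 4.1 and go to Step 3.
>
> **Step 2** Set $f=0$ and $p=0$. For $j'=j$, and then for $j'=j+k-1$:
> a) form the rounded residual network, a $(k/2,j')$-instance;
> b) find a solution $(g,q)$ of it recursively;
> c) augment $f$ by $g$, and then replace $p$ by $p+q$.
>
> **Step 3** Turn the draft into a solution by Lemma 4.3.

Figure 2: Algorithm *Advance* on a $(k,j)$-instance.

We call a quantity *negligible* if its absolute value is at most $W^{Ck}\sqrt{\epsilon_k}$, for an absolute constant $C$ that does not depend on $a$. Only finitely many such constants occur below. We choose $a$ so that all these quantities are below $1/100$. Note that $\epsilon_{k/2}=\sqrt{\epsilon_k}$.

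Given $(f,p)$ and a unit $\epsilon\in\{\epsilon_k,\epsilon_{k/2}\}$, the *residual bounds* of $e=(v,w)$ are multiples of $\epsilon$ within $2\epsilon$ of $2^{p_v}(l_e-f_e)$ and $2^{p_v}(u_e-f_e)$. The rounding preserves signs, and it gives zero only for zero.

Let $g$ be a vector between these bounds. To *augment* $f$ by $g$, set $f_e$ to $l_e$ or $u_e$ if $g_e$ is at the corresponding residual bound. Otherwise round $f_e+2^{-p_v}g_e$ to a multiple of $\epsilon_k$ in $[l_e,u_e]$. The vector $x$ in (4) then differs negligibly from $g$.

The *rounded residual network* in Step 2 is defined as follows, with $h=k/2$:

- Its bounds are the residual bounds with unit $\epsilon_h$, truncated to $[-2W^h,2W^h]$.
- Its costs are the values $c^p_e$, rounded toward zero to multiples of $\epsilon_h$ and truncated to $[-4h,4h]$.
- Its supplies are the relabeled excesses, rounded to multiples of $\epsilon_h$ in $I_{j'}$.

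### 4.2 Analysis of the Steps

**Lemma 4.1** *A draft for a $(1,j)$-instance can be found in $\tilde O(\tau m)$ time.*

*Proof*: Write $\epsilon=\epsilon_1$ and $b_0=3K-j$. Split each arc $e$ into a copy with bounds $[0,u_e]$ and cost $c_e+\epsilon$, and a copy with bounds $[l_e,0]$ and cost $c_e-\epsilon$. For each $v\ne t$ add two *auxiliary* arcs with bounds $[0,\infty)$: an arc $(v,t)$ of cost $\frac12$ and an arc $(t,v)$ of cost 0.

The zero flow fits the constant prices $\frac12$. We maintain a fitting pair with $p_t=\frac12$. The auxiliary arcs force $0\le p_v\le\frac12$ for every node.

Let $d_v=2^{p_v}(Ex_f(v)-b_0)$ and $D=\sum_{v\ne t}|d_v|$. An iteration solves the ordinary problem with costs $c^p$, the residual bounds, and supplies $d_v$ rounded to multiples of $\epsilon$; the sink takes the balance. Let $g$ be an optimal flow and $q$ optimal prices with $q_t=0$. Augment $f$ by $g$ and add $q$ to $p$. The new pair fits.

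Because the old pair fits, every term $c^p_eg_e$ is nonnegative. The supplies could be routed on auxiliary arcs, whose reduced costs are at most $\frac12$. Hence $\sum_e|c^p_eg_e|\le D/2$, up to a negligible error.

If $g_e\ne0$, then zero lies between $c^p_e$ and $c^{p+q}_e$. Since $\|q\|\le\frac12$, this gives $|c^p_e|\le1$, and so $|2^{-c^p_e}-1|\le|c^p_e|$. By (4), the total remaining imbalance in the old units is at most $D/2$ plus a negligible amount. The change of prices multiplies it by at most $\sqrt2$. So $O(\log W)$ iterations give $D\le\frac14$.

At most one auxiliary arc of each node carries flow, so that flow is bounded in terms of $D$ and the other bounds. All numbers thus have $O(\log W)$ bits, and Theorem 3.1 gives the time bound.

Now remove the auxiliary arcs. By lossiness and (1), the commodity crosses a split arc only toward a strictly higher price, and it shrinks as it does. There are three cases for $v\ne t$.

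- If $0<p_v<\frac12$, its auxiliary arcs were empty. Its excess is within $\frac14$ of $b_0$.
- If $p_v=\frac12$, nothing leaves $v$, and the removal can only lower its excess. The excess lies in $[b_v,\,b_0+\frac14]$.
- If $p_v=0$, nothing enters $v$, and the removal can only raise its excess. The excess lies in $[b_0-\frac14,\,b_v]$.

In each case the relabeled excess is within $\frac14$ of $I_j$, because $\sqrt2(b_0+\frac14)\le8K$.

The commodity moves acyclically, none leaves $t$, and the other excesses are positive. So no arc carries more than the total supply, which is at most $\Phi_1$. Finally, merge the two copies of each arc; at most one of them is in use. The resulting pair $\epsilon$-fits, and the excesses change negligibly. ∎

**Lemma 4.2** *The networks formed in Step 2 are $(k/2,j')$-instances, and Step 2 produces a draft.*

*Proof*: Put $h=k/2$. We show that before and after each recursive call, every violation of (1) with $\alpha=0$ is smaller than $\epsilon_h$. This holds initially.

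If it holds before a call, then rounding toward zero removes all violations, so the rounded residual network is lossy. The other conditions on an instance hold by construction. The returned flow has $\|g\|\le W^h$, so it reaches no truncated bound.

Consider an arc whose cost was truncated. Price differences in $q$ are less than $4h$, so its reduced cost keeps its sign, both in the rounded network and in the true one. Its flow stays at the same bound, and (1) holds with $\alpha=0$. On every other arc the rounded cost differs from $c^p_e$ by less than $\epsilon_h$, and $(g,q)$ fits the rounded costs. The claim follows from the definition of augmentation.

All flows, gains, and scale factors involved are at most $W^{O(k)}$. By (4), the relabeled excesses after a call therefore differ negligibly from those of $(g,q)$, provided the supplies were moved only negligibly in forming the instance.

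This proviso holds for the first call. After that call the relabeled excesses are negligibly far from $I_{j+k-1}$, so it holds for the second call as well. At the end they are negligibly far from $I_{j+2k-2}$. Finally, $p_t=k/2$, $\|p\|\le2(k-1)$, and $\|f\|\le W^h+2^kW^h+2\le\Phi_k$. ∎

The next lemma restores the accuracy that was lost by rounding. Flow has to be moved only on arcs whose relabeled gain is very close to 1, so an ordinary circulation is accurate enough.

**Lemma 4.3** *A draft can be turned into a solution in $\tilde O(\tau mk)$ time.*

*Proof*: Put $\alpha=\sqrt{\epsilon_k}$. Consider the ordinary problem with zero supplies, costs $c^p$, and the residual bounds with unit $\epsilon_k$. For each $v\ne t$ add arcs $(v,t)$ and $(t,v)$ with bounds $[0,\infty)$ and cost $n\alpha$. Compute optimal prices $q$ with $q_t=0$. The new arcs force $\|q\|\le n\alpha$.

We claim that some optimal circulation $g$ avoids the new arcs and has $\|g\|\le2m4^k\Phi_k$. Decompose any optimal circulation conformally, and drop the cycles of nonnegative cost. An old arc costs at least $-\alpha$ in any direction in which it can be used. So no remaining cycle contains a new arc.

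Each remaining cycle also has negative cost under $c$. It therefore traverses some arc $e$ in a direction of negative cost. By lossiness, the bound of $e$ in that direction is zero, so its residual bound in that direction has absolute value at most $4^k\Phi_k+1$. Summing over the arcs proves the claim. We find such a $g$ by solving the problem again, without the new arcs and with the bound on $\|g\|$ imposed.

Augment $f$ by $g$ and add $q$ to $p$. The result fits, since optimal prices fit every optimal flow.

If $g_e>0$, then $c^p_e\ge-\alpha$ and $c^{p+q}_e\le0$, so $|c^p_e|\le2n\alpha$. The same bound holds if $g_e<0$. Since $g$ is an ordinary circulation, (4) shows that the relabeled excesses change negligibly. So do the prices, and $p_t$ is unchanged. The new flow has norm at most $3m16^k\Phi_k\le W^k$.

Both ordinary problems have data of $O(k\log W)$ bits, so Theorem 3.1 gives the time bound. ∎

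### 4.3 Accuracy and Running Time

**Theorem 4.4** *Let $K$ and $U$ be powers of two. Consider a lossy network in which every node other than $t$ has supply $U$, the bounds are at most $2U$ in absolute value, and $\|c\|\le K$. Suppose the data are known to $O(K\log W)$ bits, together with their signs. In $\tilde O(\tau mK)$ time one can find a flow with nonnegative excess at all $v\ne t$, whose excess at $t$ is within $3nU2^{-K/2}$ of the maximum over such flows.*

*Proof*: Multiply all amounts by $4K/U$. Round the data to multiples of $\epsilon_K$, preserving the signs of the bounds and reversing the sign of no cost. This gives a $(K,0)$-instance. By Lemmas 4.1–4.3, *Advance* solves it in time $T(K)$, where

$$T(k)=2T(k/2)+\tilde O(\tau mk).$$

Thus $T(K)=\tilde O(\tau mK)$. Transfer the solution to the unrounded network by augmenting the zero flow. As in Lemma 4.2, the errors in (1) and in the relabeled excesses are negligible. The relabeled excesses therefore lie in $[K,10K]$.

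Let $f'$ be any flow with nonnegative excess at all $v\ne t$. Sum (4) over all nodes. By (1), each term $(2^{-c^p_e}-1)x_e$ is nonpositive or negligible. Hence

$$2^{K/2}\big(Ex_{f'}(t)-Ex_f(t)\big)\le\sum_{v\ne t}2^{p_v}Ex_f(v)+1\le11nK .$$

Undoing the scaling proves the theorem. ∎

## 5 Nearly Optimal Basic Flows

We return to the input network. Let $A\subseteq E$, and fix each arc outside $A$ at one of its bounds. The fixed arcs act as supplies. These are rationals of $O(n\log B)$ bits and absolute value at most $mB^2$, and they can be computed in $\tilde O(nm\log B)$ time.

Throughout this section $m'=|A|+n$ and $\delta=2^{-k}$, where $k\ge n\log B$.

### 5.1 Removing Deficits

**Lemma 5.1** *Suppose the arcs of $A$ have integer bounds in $[-B,B]$, and the supplies have the size stated above. Assume that some flow has nonnegative excess at all $v\ne s$, and let $Z$ be the largest excess at $s$ over such flows. In $\tilde O(\tau m'k)$ time one can find a flow with $Ex_f(v)\ge-\delta$ for $v\ne s$ and $Ex_f(s)\ge Z-\delta$.*

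*Proof*: The reduction is a variant of the one in [GPT88, Section 2.5]. Let $f^0$ put the arcs of gain above 1 at their upper bounds and the others at their lower bounds. In the variables $f-f^0$ the network is lossy.

Let $U$ be the least power of two with $U\ge4mB^2$, so that every flow has $|Ex_f(v)|\le U/2$. Put $M=2mB\kappa$. Replace every supply by $U$ and add a sink $t$. For $v\ne s$ add an arc $(v,t)$ of gain 1 and capacity $U-Ex_{f^0}(v)$. Add an arc $(s,t)$ of gain $1/M$ and capacity $2U$.

Take a flow in the new network with nonnegative excesses. Let $f$ be the corresponding flow on $A$. Let $\sigma$ be the total unused capacity of the arcs $(v,t)$ with $v\ne s$. Then $Ex_f(v)\ge-\sigma$ for $v\ne s$, and the inflow at $t$ is at most

$$C_0-\sigma+Ex_f(s)/M,$$

where $C_0=\sum_{v\ne s}(U-Ex_{f^0}(v))+(U-Ex_{f^0}(s))/M$. The inflow $C_0+Z/M$ is attainable.

Apply Theorem 4.4 with error at most $\delta/M$, for which $K=O(k)$ suffices. The flow it returns satisfies

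$$Ex_f(s)-M\sigma\ge Z-\delta .$$

By Lemma 2.3, $Ex_f(s)\le Z+mB\kappa\sigma=Z+M\sigma/2$. So $\sigma\le2\delta/M\le\delta$, and both claims follow. ∎

### 5.2 Restoring Conservation

The flow of Lemma 5.1 may leave large excesses. We remove them by eliminating nodes one at a time without increasing the number of arcs. This resembles approximate Gaussian elimination [KS16].

**Lemma 5.2** *Consider a directed multigraph on $V$ with $O(m')$ arcs, loops allowed. Let $\alpha_e,\beta_e,d_v$ be nonnegative multiples of $\rho$, of $O(k)$ bits. For a vector $\lambda$ of numbers in $[0,1]$ define*

$$X_v(\lambda)=\sum_{e\text{ into }v}\beta_e\lambda_e-\sum_{e\text{ out of }v}\alpha_e\lambda_e-d_v .$$

*Suppose $X_v(\mathbf 1)\ge0$ for all $v\ne s$. In $\tilde O(m'k)$ time one can find $\lambda$ such that, up to errors of $O(\rho m'\log n)$, we have $X_v(\lambda)=0$ for $v\ne s$ and $X_s(\lambda)\ge X_s(\mathbf 1)$.*

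*Proof*: If only $s$ remains, take $\lambda=\mathbf 1$. Otherwise choose $v\ne s$ of minimum degree. An arc with $\alpha_e=0$ is always treated as a loop at its head. Give the loops at $v$ with $\beta_e\le\alpha_e$ the value 0.

The *suppliers* of $v$ are its other loops, with amounts $\beta_e-\alpha_e$, and its entering arcs, with amounts $\beta_e$. The *consumers* are its leaving arcs, with amounts $\alpha_e$, and the demand $d_v$. The total supply is at least the total consumption. Scan the two lists greedily and satisfy every consumer exactly. Each match exhausts a supplier or a consumer, so there are no more matches than arcs at $v$.

Suppose a match uses a fraction $\varphi$ of supplier $e$ and a fraction $\psi$ of consumer $e'$. Replace it by an arc from the tail of $e$ to the head of $e'$, with amounts $\varphi\alpha_e$ and $\psi\beta_{e'}$. If $e$ is a loop, the first amount is 0. If the consumer is $d_v$, create no arc: fix the value of the match at 1 and, unless $e$ is a loop, add $\varphi\alpha_e$ to the demand at the tail of $e$.

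Round the new values of $\alpha$ and $d$ down, and those of $\beta$ up, to multiples of $\rho$. Delete $v$. No value $X_w(\mathbf 1)$ has decreased, so we can solve the smaller instance recursively.

Give each old arc at $v$ the sum, over its matches, of the fraction used times the value of the match. This lies in $[0,1]$. Apart from rounding, $X_v(\lambda)=0$, and every other $X_w(\lambda)$ is as in the smaller instance. If $\lambda$ is kept to $O(k)$ bits, rounding adds an error of $O(\rho)$ per match.

The number of arcs never increases. So when $i$ nodes other than $s$ remain, the chosen node has degree $O(m'/i)$. There are $O(m'\log n)$ matches in all, which bounds both the error and the time. ∎

### 5.3 Making the Flow Basic

**Lemma 5.3** *Given a flow with $O(k)$-bit entries whose interior arcs lie in $A$, one can find in $\tilde O(m'k)$ time a basic flow whose net inflows differ from the given ones by at most $\delta$. Only interior arcs are changed.*

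*Proof*: A *chain* is a simple path or cycle of initially interior arcs, ignoring directions. It has two ends, which coincide for a cycle. Up to scaling, it supports a unique nonzero vector $\chi$ with zero net inflow at its inner nodes. We scale one entry of $\chi$ to 1. The ratio of any two entries is, up to sign, a product of at most $n$ gains or inverse gains.

We maintain an undirected multigraph whose edges are chains, starting with the single interior arcs. For each chain we store the exact net inflows of $\chi$ at its ends. We also store the interval of multiples of $\chi$ that can be added to the current flow, and the arcs that determine its endpoints. Apply the first possible rule until no chain is left.

1. At a node of degree one, discard the chain.
2. At a node of degree two with two different chains, merge them, rescale one, and intersect their intervals.
3. At a node whose only chain is a loop, discard the loop if $\nabla\chi\ne0$. Otherwise *push* along $\chi$.
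4. Otherwise every nonisolated node has degree at least three. Breadth-first search then meets two nontree edges within depth $O(\log n)$, after $O(n)$ steps. With their paths to the root, they form a set of $O(\log n)$ chains having fewer end nodes than chains. Find by Gaussian elimination a nonzero combination of their vectors with zero net inflow everywhere, and *push* along it.

To push, add the largest multiple that the intervals allow. Some arc reaches a bound. Declare it *pinned*, and discard its chain.

Each rule preserves the following property: any vector with zero net inflow that is supported on the unpinned, initially interior arcs is a combination of the current chains. At the end no chains remain, so the flow is basic.

There are $O(m')$ steps. Each takes $\tilde O(k)$ time, because we only record additions at the chains, and pass them down the merge forest once at the end.

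Round interval endpoints and recorded amounts toward zero, to multiples of $\rho=\delta B^{-Cn}$ rounded down to a power of two. When a rounding error is transferred to an arc, it is multiplied by a ratio of two entries of one vector $\chi$, which is at most $B^n$. At the end, put the pinned arcs exactly at their bounds and clip the others to their bounds. The total effect on any net inflow is $m^{O(1)}B^{n+1}\rho$, which is at most $\delta$ for a large constant $C$. ∎

**Theorem 5.4** *Suppose some optimal generalized circulation agrees with the fixed values outside $A$. Then a basic $\delta$-optimal flow can be found in $\tilde O(\tau m'k+nm\log B)$ time.*

*Proof*: Let $\rho$ be a power of two that is smaller than $\delta$ by a sufficiently large factor polynomial in $m$. Lemma 5.1 gives a flow $f$ with $Ex_f(v)\ge-\rho$ for $v\ne s$ and $Ex_f(s)\ge\mathrm{OPT}-\rho$. Apply the lemma also to the network with bounds $[-u,-l]$ and supplies $-b$, and negate the result. This gives a flow $f'$ with $Ex_{f'}(v)\le\rho$ for $v\ne s$.

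Changing $f'_e$ to $f_e$ removes an amount $\alpha_e\ge0$ from one end of $e$ and delivers $\beta_e\ge0$ to the other. Orient $e$ accordingly. Put $d_s=0$ and $d_v=\max(0,-Ex_{f'}(v))$ for $v\ne s$. Round $\alpha$ and $d$ down, and $\beta$ up, to multiples of $\rho$. At each $v\ne s$ add a loop with $\alpha=0$ and $\beta=2\rho$.

The hypothesis of Lemma 5.2 now holds. For the resulting $\lambda$, the vector $f'_e+\lambda_e(f_e-f'_e)$ is a flow, and it is $O(\rho m\log n)$-optimal. Apply Lemma 5.3 with error $\delta/2$. ∎

## 6 The Exact Algorithm

Rounding to an exact solution uses $\Theta(m\log B)$ bits. With $A=E$, Theorem 5.4 would take about $m^2\log B$ time to produce them. We show instead that once $\Theta(\nu\log B)$ bits are known, the precision can be doubled using only $O(nm/\nu)$ arcs.

Sections 6.1 and 6.2 concern a directed graph $H$ on at most $n$ nodes with at most $2m$ arcs. Its gains are input gains or their inverses, and it has a set $Q$ of *terminals*.

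### 6.1 Highest-Gain Paths from Many Terminals

Call a path *best* if it has the highest gain between its ends and, subject to that, the fewest arcs. In the absence of flow-generating cycles, subpaths of best paths are best. Replacing a subpath of a best path by another best path again gives a best path.

A best path with few arcs can be found at low precision. Long best paths can be found through a small set of hubs, an idea from [UY91]. The deterministic choice of hubs below follows [KS21]. Exact shortest paths with short rational lengths are studied in [KNS24].

**Lemma 6.1** *In $\tilde O(\tau nm\log B)$ time one can find a flow-generating cycle in every strong component of $H$ that has one. If $H$ has no such cycle, then a tree of best paths out of each terminal can be found in $\tilde O(n(\tau m+n|Q|)\log B)$ total time.*

*Proof*: Give each arc the length $\ell_e=-\log\gamma_e$. Two different products of at most $h$ gains have logarithms at least $B^{-2h}$ apart. Let $S_h$ be the least power of two with $S_h\ge20n^2B^{2h}$, and put $S=S_{2n}$. Compute integer costs $c_e\in[S\ell_e,S\ell_e+2]$.

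A simple cycle has negative cost exactly when it is flow-generating. By Theorem 3.1, find a minimum-cost circulation with bounds $[0,1]$, and decompose it into cycles. This proves the first claim.

Now suppose there is no such cycle. Compute the distances $p$ from a new root, again by Theorem 3.1. For $h\le2n$ define the weights

$$w_e=\lfloor c^p_eS_h/S\rfloor+5n .$$

These are positive integers of $\tilde O(h\log B)$ bits. An *$h$-search* is a run of Dijkstra's algorithm with these weights. It takes $\tilde O(mh\log B)$ time.

Let $P$ be a best path with at most $h$ arcs, and let $P'$ be the path between the same ends found by an $h$-search. From $w(P')\le w(P)$ we get

$$S_h\big(\ell(P')-\ell(P)\big)+5n\big(|P'|-|P|\big)\le4n .$$

The first term is nonnegative, so $|P'|\le|P|\le h$. It follows that $\ell(P')-\ell(P)<B^{-2h}$, so the lengths are equal. Thus $P'$ is best.

For the powers of two $h<n$ we construct sets $Y_h$ of $O((n/h)\log n)$ *hubs*. They have this property: any two nodes whose best paths have exactly $h$ arcs are joined by a best path through $Y_h$. Start with $Y_1=V$. Given $Y_h$, run a $2h$-search out of and into each hub. Choose $Y_{2h}$ greedily so that it meets every path of exactly $h$ arcs that starts at the root of one of the out-trees. There are at most $n|Y_h|$ such paths, so the greedy rule achieves the size bound in $\tilde O(n^2)$ time.

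To verify the property for $Y_{2h}$, take a best path with $2h$ arcs. Reroute its first half through some $z\in Y_h$. Then replace the $h$ arcs after $z$ by the tree path from $z$. The new path is best and meets $Y_{2h}$.

At scale $h$, compute the exact gains of the tree paths with at most $2h$ arcs, using one multiplication per tree node. For every terminal $r$, node $v$, and hub $z$, the concatenation of these paths from $r$ to $z$ and from $z$ to $v$ is a *candidate* for $(r,v)$. If the best paths from $r$ to $v$ have between $h$ and $2h$ arcs, one of the candidates is best.

For each pair with $v\ne r$, keep the last arc of the best candidate over all scales. By induction on the number of arcs, these arcs form a tree of best paths out of $r$. The time at scale $h$ is $|Y_h|(m+n|Q|)\cdot\tilde O(h\log B)$, as required. ∎

### 6.2 A Sparse Subgraph that Preserves Flows

**Lemma 6.2** *In $\tilde O(n(\tau m+n|Q|)\log B)$ time one can find a subgraph $H'$ with $O(n|Q|)$ arcs and the following property. For every nonnegative vector on $H$ whose net inflow vanishes outside $Q$, some nonnegative vector on $H'$ has the same net inflows.*

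*Proof*: Let $V^+$ be the set of nodes reachable from a flow-generating cycle. Keep one such cycle in each strong component that has one, and a forest that reaches all of $V^+$ from these cycles. The kept arcs can create any amount at any node of $V^+$ without changing other net inflows.

Let $V^-$ be the set of nodes that can reach a flow-absorbing cycle. In the same way, keep $O(n)$ arcs that can destroy any amount at any node of $V^-$.

The graph $H-V^+$ has no flow-generating cycle. Keep a tree of highest-gain paths in it out of each terminal that it contains. Similarly, keep trees of lowest-gain paths in $H-V^-$. Lemma 6.1, applied to the gains and to their inverses, finds all these arcs.

Decompose the given vector by Theorem 2.2. Terms of the fourth kind can be dropped. Terms of the second and third kinds can be reproduced by creation and destruction. It remains to reproduce a path that takes one unit from a terminal $v$ and delivers $\Gamma$ units to $w$. If $w\notin V^+$, the path avoids $V^+$, so a kept path from $v$ to $w$ has gain at least $\Gamma$. If $v\notin V^-$, the path avoids $V^-$, so a kept path has gain at most $\Gamma$. There are four cases.

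- If $v\notin V^-$ and $w\notin V^+$, use a convex combination of the two kept paths.
- If $v\in V^-$ and $w\notin V^+$, deliver $\Gamma$ along the high-gain path and destroy what is left of the unit at $v$.
- If $v\notin V^-$ and $w\in V^+$, send the unit along the low-gain path and create the shortfall at $w$.
- If $v\in V^-$ and $w\in V^+$, destroy one unit at $v$ and create $\Gamma$ at $w$. ∎

### 6.3 Doubling the Precision

Put $\delta_\nu=2^{-\lceil C\nu\log B\rceil}$, where $C$ is a large constant. The algorithm is shown in Figure 3.

> **Step 1** Set $\nu=n$. Find a basic $\delta_\nu$-optimal flow $f$ by Theorem 5.4 with $A=E$.
>
> **Step 2** While $\nu<m$:
> a) Let $F$ be the set of arcs whose flow is more than $\kappa\delta_\nu$ from both bounds. Every other arc has a unique *near* bound.
> b) Let $Q$ consist of $s$ and one node from each connected component of $(V,F)$ that is incident with at least $\nu$ arcs of $G$.
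> c) Form $H$ from the arcs of $F$ in both directions, and every other arc in the direction leading away from its near bound. A reversed arc has the inverse gain. Find $H'$ by Lemma 6.2.
> d) Let $A$ consist of the interior arcs of $f$ and the arcs used in $H'$. Fix all other arcs at their current values.
> e) Replace $f$ by a basic $\delta_{2\nu}$-optimal flow, using Theorem 5.4. Double $\nu$.
>
> **Step 3** Round the flow on each interior arc to the nearest fraction with denominator at most $\Delta^2B^m$.

Figure 3: The exact algorithm.

The reason for the choice of terminals is arithmetic. A component that meets few arcs has a small common denominator, so if it is almost balanced it can be balanced exactly.

**Lemma 6.3** *In Step 2d, some optimal generalized circulation agrees with $f$ outside $A$.*

*Proof*: Write $\delta=\delta_\nu$. Move every arc outside $F$ to its near bound. The net inflow at each $v\ne s$ is then at most $(1+mB\kappa)\delta$ in absolute value.

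Let $S$ be a component of $(V,F)$ without a terminal. It meets fewer than $\nu$ arcs. So the contributions to its nodes from the arcs outside $F$ have a common denominator at most $B^\nu$. Since $\nu\ge n$ and $C$ is large,

$$(1+mB\kappa)\,\delta<\frac1{n\Delta B^\nu}.$$

By Lemma 2.4, the values on the arcs of $F$ inside $S$ can be changed so that all net inflows in $S$ are zero. Doing this in every such component gives a vector $f^0$. It is at the near bounds outside $F$, and its net inflow vanishes outside $Q$. It may violate bounds on $F$, and the algorithm does not compute it.

Let $f^*$ be an optimal generalized circulation. The difference $f^*-f^0$ corresponds to a nonnegative vector on $H$ whose net inflow vanishes outside $Q$. Replace it, by Lemma 6.2, with a vector on $H'$ that has the same net inflows, and add this to $f^0$. The result solves the following system in the unknown $g$:

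- $\nabla g(v)=0$ for $v\ne s$, and $\nabla g(s)\ge\mathrm{OPT}$;
- $g_e=f_e$ for $e\notin A$;
- $g_e$ respects the near bound of $e$, for $e\in A\setminus F$.

So this system is feasible, and $f$ violates it by at most $\delta$. By Lemma 2.3 it has a solution $g$ with $\|g-f\|\le\kappa\delta$. Every bound omitted from the system is more than $\kappa\delta$ away from $f$. Hence $g$ satisfies all the bounds, and it is the required circulation. ∎

**Lemma 6.4** *Step 3 produces an optimal generalized circulation.*

*Proof*: Write $\delta=\delta_\nu$, where now $\nu\ge\max(n,m)$. Let $L\le B^m$ be the product of the denominators of the gains. Cramer's rule, applied at an optimal vertex, shows that $\mathrm{OPT}$ is a multiple of $1/(DL)$ for some positive integer $D\le\Delta$.

Consider the equations $\nabla g(v)=0$ for $v\ne s$ and $\nabla g(s)=\mathrm{OPT}$, where $g=f$ on the arcs that are not interior. Their constant terms have common denominator $DL$. Lemma 2.3 gives $\nabla f(s)\le\mathrm{OPT}+mB\kappa\delta$, so $f$ violates the equations by at most $mB\kappa\delta$. For large $C$, Lemma 2.4 shows that they have a solution $g$.

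The solution is unique because $f$ is basic. By Cramer's rule its entries have denominators at most $N=\Delta^2B^m$. By Lemma 2.3,

$$\|g-f\|\le mB\kappa^2\delta<\frac1{2N^2}.$$

So Step 3 returns $g$. An entry of $g$ that violated an integer bound would do so by at least $1/N$, which is impossible because $f$ is a flow. ∎

*Proof of Theorem 1.1*: Correctness follows from Lemmas 6.3 and 6.4. Step 1 takes $\tilde O(\tau nm\log B)$ time.

Step 2 has $O(\log m)$ iterations. In each, $|Q|\le2m/\nu+1=O(m/n)$, so Lemma 6.2 takes $\tilde O(\tau nm\log B)$ time. Since $f$ is basic, $|A|=O(n|Q|)=O(nm/\nu)$. Theorem 5.4 is applied with $k=O(\nu\log B)$, and it takes time

$$\tilde O\Big(\tau\cdot\frac{nm}{\nu}\cdot\nu\log B+nm\log B\Big)=\tilde O(\tau nm\log B).$$

Step 3 performs at most $n$ continued fraction computations on numbers of $O(m\log B)$ bits. ∎

## 7 The Size of the Solution

**Theorem 7.1** *Let $n$ be sufficiently large, let $n\le m\le n^2$, and let $B\ge m^2$. There is an instance with $\Theta(n)$ nodes, $\Theta(m)$ arcs, and integers at most $B$, whose unique optimal solution takes $\Omega(nm\log B)$ bits to write as one fraction per arc.*

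*Proof*: Take a source $s$ and nodes $v_i,w_i,z_i$ for $1\le i\le n$. Add the arcs $(s,v_i)$ with gain $B$ and capacity $B$. Add any $m$ arcs of the form $(v_i,w_j)$, with capacity 1 and gains $1/\pi_e$, where the $\pi_e$ are distinct primes in $(B/2,B)$. The prime number theorem guarantees enough of them. Finally add the arcs $(w_j,z_1)$ and the path $z_1,\dots,z_n,s$, with gains 1 and capacities $B$.

A generalized circulation is determined by its values on the $m$ middle arcs, and its net inflow at $s$ is $\sum_ef_e(1/\pi_e-1/B)$. Every coefficient is positive, and saturating all the middle arcs is feasible. So this is the unique optimum. Each of the $n$ arcs of the path then carries $\sum_e1/\pi_e$. In lowest terms this fraction has denominator $\prod_e\pi_e\ge(B/2)^m$. ∎

## 8 Conclusions

An exact optimal generalized circulation can be found with $(nm\log B)^{1+o(1)}$ bit operations. For $B\ge m^2$ this almost matches the worst-case length of the explicit solution. Apart from logarithmic factors, the only gap is the overhead $\tau$ of ordinary minimum-cost flow with small integers.

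The lower bound says nothing about finding only the optimal value, or only the sets of saturated and interior arcs. These outputs are much shorter, and it would be interesting to compute them faster.

Our method also leaves open the generalized circulation problem with costs. Section 4 relies on prices that act as changes of units, and Lemma 6.2 preserves net inflows but not costs. We do not know whether the same bit complexity can be reached for that problem.
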